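\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Optimal drift optimizers beyond the quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li, Li, Tadmor and Tr\'elat proved that the optimal drift of a finite-horizon control problem, with a non-convex terminal objective and a vanishing quadratic running cost, converges to an affine field directed at the unique global minimizer. Their proof rests on the Hopf--Cole formula. We extend this theorem to the running cost $|u|^p$ for every $1<p<\infty$, in every dimension and for merely continuous objectives. The terminal law concentrates exponentially fast, and the drift converges to a radial self-similar field that depends on the objective only through the position of its minimizer. This field is characterized by an ordinary differential equation and is affine only for $p=2$. With several global minimizers the quadratic cost is a threshold. For $p<2$ the limiting drift depends only on the set of minimizers. For $p>2$, among nondegenerate minimizers, all the mass goes to the flattest ones, and flatness is not measured by the Hessian determinant.
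\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Given a possibly non-convex function $f:\R^d\to\R$, consider the problem of finding
$$
f_*=\min_{\R^d}f,\qquad S=\operatorname*{argmin}_{\R^d}f .
$$
Fix $T,\beta>0$ and $p\in(1,\infty)$. For $\lambda>0$ we attach to this problem the criterion
\begin{equation}\label{criterion}
J^\lambda_{t,x}(u)=\E\bigg[f(X_T)+\frac{\lambda}{pT}\int_t^T|u_s|^p\dd s\bigg],
\qquad X_s=x+\int_t^su_r\dd r+\sqrt{2\beta}\,(B_s-B_t).
\end{equation}
Let $V_\lambda$ be its value function and $\mathbf u_\lambda^*$ its optimal feedback. Let $\eta_{\lambda,t,x}$ be the law of $X_T$ under that feedback and $a_\lambda(t,x)$ the mean of this law.

The case $p=2$ is the optimal drift optimizer of Li, Li, Tadmor and Tr\'elat \cite{LLTT}. Their global-selection theorem \cite[Theorems 3.8 and 3.9]{LLTT} concerns coercive $C^2$ objectives, subject to integrability conditions, with $S=\{x^*\}$. It states that, as $\lambda\downarrow0$ and locally uniformly on $[0,T)\times\R^d$,
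\begin{equation}\label{known}
\eta_{\lambda,t,x}\Rightarrow\delta_{x^*},\qquad V_\lambda\to f_*,\qquad a_\lambda\to x^*,\qquad
\mathbf u_\lambda^*(t,x)\to-\frac{x-x^*}{T-t}.
\end{equation}
For the same cost, Qiu \cite{Qiu} proved $V_\lambda-f_*=O(\lambda\log(1/\lambda))$ for locally H\"older objectives of polynomial growth, and a related Schr\"odinger--F\"ollmer optimizer is analyzed in \cite{Dai}. When $p=2$ the terminal law is an explicit Gibbs measure, so the drift can be studied by Laplace's method. The selection among several minimizers is then governed by local Gibbs masses; see \cite{Hwang} and, for annealing in singular landscapes, \cite{WangZhu}. Other running costs and several minimizers are both left as perspectives in \cite[Section 5]{LLTT}.

For $p\ne2$ the Gibbs representation is lost. One has to work with the equation $\partial_\tau W=\beta\Delta W-\frac1q|\nabla W|^q$, where $q=p/(p-1)$, and with initial data that tend to $+\infty$ off $S$. Self-similar asymptotics of this equation for integrable data are obtained in \cite{BKL}. Closer to our problem, Bidaut-V\'eron and Dao \cite{BVD} construct nonnegative solutions whose initial trace is infinite on a closed set, including a self-similar one for a half-space. On the control side, it is known that a diffusion can be steered exactly to a point at finite cost when $p<2$; see \cite{Mikami}. For $p\geq2$ that cost is infinite. The functions $W$ then diverge, and the difficulty is to identify the limit of their gradients, with no convexity or symmetry of $f$ at hand.

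We assume only that $f$ is continuous and that $\liminf_{|x|\to\infty}f(x)>f_*$. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item If $S=\{x^*\}$, the first three limits in \eqref{known} hold for every $p\in(1,\infty)$, and
$$
\mathbf u_\lambda^*(t,x)\to-\frac1{\sqrt{T-t}}\,\psi_p\bigg(\frac{|x-x^*|}{\sqrt{T-t}}\bigg)\frac{x-x^*}{|x-x^*|},
$$
with a profile $\psi_p$ that does not depend on $f$. This is the main result, Theorem \ref{main}.
\item The profile is determined by an ordinary differential equation. For $\xi>0$, the difference $\psi_p(\xi)-\xi$ has the sign of $p-2$ (Proposition \ref{profile}).
\item If $p<2$, the drift converges for every set of minimizers $S$, and its limit depends on $f$ only through $S$ (Theorem \ref{subquadratic}).
\item If $p>2$ and the minimizers are nondegenerate with Hessians $H_i$, then $V_\lambda-f_*\sim(\lambda/T)^{2/p}\min_i\kappa_p(H_i)$ for a function $\kappa_p$ comparable to $\|H\|^{1-2/p}$. Only the minimizers with the smallest $\kappa_p(H_i)$ keep any terminal mass (Theorem \ref{selection}).
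\end{enumerate}
At $p=2$, statement (i) is \eqref{known}; the new content is the range $p\neq2$. The dependence on $p$ is caused entirely by the noise, as the following variant of \cite[Corollary 1.2]{LLTT} shows.

\begin{proposition}[Noiseless problem]\label{warmup}
Let $f$ be as above, $S=\{x^*\}$ and $\beta=0$. For every $p\in(1,\infty)$, the optimal controls from $(t,x)$ are constant and tend to $-(x-x^*)/(T-t)$ as $\lambda\downarrow0$.
\end{proposition}

\begin{proof}
By Jensen's inequality, the only cheapest control that reaches $y$ is the constant $(y-x)/(T-t)$. An optimal endpoint $y_\lambda$ thus minimizes $f(y)+\frac\lambda{pT}(T-t)^{1-p}|y-x|^p$. Comparison with $y=x^*$ gives $f(y_\lambda)\leq f_*+O(\lambda)$, hence $y_\lambda\to x^*$.
\end{proof}

Section \ref{sec:control} constructs the optimal feedback and collects the estimates that replace the Hopf--Cole formula. Section \ref{sec:asymp} proves (i)--(iv). Section \ref{sec:end} discusses what remains open.

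\section{Optimal control and a priori estimates}\label{sec:control}

\subsection{Value function and optimal feedback}

\begin{assumption}\label{ass}
The function $f$ is continuous and $\liminf_{|x|\to\infty}f(x)>\inf f$.
\end{assumption}

Then $S$ is nonempty and compact, and $f-f_*$ has a positive lower bound outside each neighborhood of $S$. We write $\sigma=\sqrt{2\beta}$, $q=p/(p-1)$ and $\D=(0,\infty)\times\R^d$. Open balls are denoted by $\B(x,r)$, and $A^r$ is the open $r$-neighborhood of a set $A$. A control is admissible if it is progressively measurable and $\E\int|u_s|^p\dd s<\infty$.

It is convenient to use the remaining time $\tau$ as a variable. For continuous $g\geq0$, set $W_g(0,\cdot)=g$ and
$$
W_g(\tau,x)=\inf_u\E\bigg[g(X_\tau)+\frac1p\int_0^\tau|u_s|^p\dd s\bigg],\qquad X_s=x+\int_0^su_r\dd r+\sigma B_s .
$$
The Hamilton--Jacobi--Bellman equation and the associated feedback are
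\begin{equation}\label{hj}
\partial_\tau W=\beta\Delta W-\frac1q|\nabla W|^q\quad\text{on }\D,\qquad\qquad \mathbf u=-|\nabla W|^{q-2}\nabla W ,
\end{equation}
with $\mathbf u=0$ where $\nabla W=0$. Note that $|\mathbf u|^p=|\nabla W|^q$. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item For bounded continuous initial data, \eqref{hj} has a bounded classical solution that is continuous up to $\tau=0$. This is proved in \cite{GGK} for $w_t=\Delta w+|\nabla w|^q$; take $W(\tau,x)=-(\beta q)^{p-1}w(\beta\tau,x)$.
\item A stochastic differential equation with noise $\sigma\dd B$ and bounded Borel drift has a unique strong solution \cite{Ver}. For a locally bounded drift, the same holds up to explosion.
\item If $w$ and $(\partial_\tau-\beta\Delta)w$ are locally bounded, then $w$ and $\nabla w$ are locally parabolically H\"older of any exponent less than $1$. If $(\partial_\tau-\beta\Delta)w$ is locally H\"older, so are $\partial_\tau w$ and $D^2w$. Both statements come with interior estimates \cite[Chapter IV]{LSU}.
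\end{enumerate}

\begin{remark}[Regularity and compactness]\label{compact}
By (F3), for any classical solution $W$ of \eqref{hj} the fields $\mathbf u$ and $D^2W$ are locally H\"older. Applying (F3) again, each derivative $\varphi=\partial_{x_i}W$ is a $C^{1,2}$ solution of
\begin{equation}\label{linearized}
\partial_\tau\varphi=\beta\Delta\varphi+\mathbf u\cdot\nabla\varphi .
\end{equation}
Moreover, a sequence of solutions that is bounded at one point and has locally bounded gradients is relatively compact in $C^{1,2}_{\rm loc}(\D)$. Indeed, testing \eqref{hj} against a spatial cutoff bounds the time derivative of a local average of $W$. So the sequence is locally bounded, and (F3) applies.
\end{remark}

In the next statement, the gradient bound is of a type known from Bernstein's method \cite{BL}, and the barrier behind \eqref{barrier} is of the type used in \cite{LL}. We include proofs because no growth condition is placed on $g$.

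\begin{proposition}\label{value}
Let $g\geq0$ be continuous. Then $W=W_g$ is a classical solution of \eqref{hj}, $W_{g\wedge n}\uparrow W_g$ as $n\to\infty$, and the feedback $u_s=\mathbf u(\tau-s,X_s)$ is admissible and optimal. Furthermore,
\begin{gather}
\big|(pW(\tau,x))^{1/p}-(pW(\tau,y))^{1/p}\big|\leq\tau^{-1/q}|x-y|,\qquad |\mathbf u|^p=|\nabla W|^q\leq\frac{pW}\tau,\label{mink}\\
W(\tau,x)\leq\sup_{\B(x,r)}g+r^{2-p}+C\tau r^{-p}\qquad\text{for all }r>0,\label{barrier}
\end{gather}
where $C=C(p,d,\beta)$.
\end{proposition}

\begin{proof}
Suppose first that $g$ is bounded, and let $W$ be given by (F1). For any control, It\^o's formula gives, with $Y_s=\nabla W(\tau-s,X_s)$,
\begin{equation}\label{ito}
\mathrm dW(\tau-s,X_s)=\Big(\frac1q|Y_s|^q+u_s\cdot Y_s\Big)\dd s+\sigma Y_s\cdot\mathrm dB_s .
\end{equation}
By Young's inequality the drift is at least $-|u_s|^p/p$, with equality for the feedback. Localization and bounded convergence give $W\leq W_g$.

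By (F2), the closed-loop equation has a solution on $[0,\tau)$ up to explosion. As $W$ is bounded below, \eqref{ito} bounds $\E\int|u_s|^p\dd s$ uniformly along a localizing sequence. Hence there is no explosion, the control is admissible, and $X$ extends continuously to $s=\tau$. By Fatou's lemma its cost is at most $W(\tau,x)$. Thus $W=W_g$ and the feedback is optimal. This paragraph used only that $W$ is a classical solution, bounded below and lower semicontinuous up to $\tau=0$.

If $u$ is a control from $y$, then $u+(y-x)/\tau$ is a control from $x$ with the same endpoint. The added term has norm $\tau^{-1/q}|x-y|$ in $L^p(\mathrm ds\otimes\P)$, so Minkowski's inequality gives the first part of \eqref{mink}. The second part follows by differentiation.

Let $\Psi(z)=(1-|z|^2)^{-p}$ on the unit ball. Since $(p+1)q>p+2$, we have $\beta\Delta\Psi-\frac1q|\nabla\Psi|^q<C$ for some $C>0$. Therefore
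$$
(\tau,y)\mapsto\sup_{\B(x,r)}g+r^{2-p}\,\Psi\Big(\frac{y-x}r\Big)+C\tau r^{-p}
$$
is a strict supersolution in $\B(x,r)$ that dominates $g$ and blows up at the boundary. The maximum principle gives \eqref{barrier}.

For unbounded $g$, put $W=\sup_nW_{g\wedge n}\leq W_g$. By \eqref{mink}, \eqref{barrier} and Remark \ref{compact}, $W$ is a classical solution that satisfies the same estimates. It is nonnegative and lower semicontinuous up to $\tau=0$, where it equals $g$. The second paragraph then shows that $W=W_g$ and that the feedback is optimal.
\end{proof}

The proof identifies $W_g$, for bounded $g$, with any solution as in (F1). Hence $W_g$ inherits the symmetries of \eqref{hj}, also for unbounded $g$ by truncation. For every isometry $R$ and every $k>0$,
\begin{equation}\label{sym}
W_{g\circ R}(\tau,x)=W_g(\tau,Rx),\qquad W_{k^{p-2}g(k\,\cdot)}(\tau,x)=k^{p-2}W_g(k^2\tau,kx).
\end{equation}

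\subsection{Estimates along the optimal process}

Let $X$ be the optimal process for $g$ from $(\tau,x)$, that is, the closed-loop process of Proposition \ref{value}. Put
$$
Z_s=W_g(\tau-s,X_s),\qquad Y_s=\nabla W_g(\tau-s,X_s),\qquad 0\leq s<\tau .
$$
By \eqref{linearized}, $Y$ is a local martingale. By \eqref{ito}, $\mathrm dZ=-\frac1p|Y|^q\dd s+\sigma Y\cdot\mathrm dB$. In particular $Z$ is a nonnegative supermartingale, and so
\begin{equation}\label{infmono}
\tau\mapsto\inf_xW_g(\tau,x)\quad\text{is nondecreasing on }(0,\infty).
\end{equation}

\begin{lemma}[Comparison]\label{comparison}
Let $g,h\geq0$ be continuous, with $g$ bounded, and let $X$ be optimal for $g$ from $(\tau,x)$. For every stopping time $\rho\leq\tau$,
$$
(W_h-W_g)(\tau,x)\leq\E\big[(W_h-W_g)(\tau-\rho,X_\rho)\big].
$$
\end{lemma}

\begin{proof}
If $h$ is bounded, \eqref{ito} shows that $(W_h-W_g)(\tau-s,X_s)$ is a bounded continuous submartingale on $[0,\tau]$. In general, apply this to $h\wedge n$ and let $n\to\infty$.
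\end{proof}

The following lemma takes the place of the Gibbs form of the terminal law.

\begin{lemma}[Exponential deviations]\label{deviation}
If $p\geq2$, $0<\tau'\leq\tau$ and $L>Z_0$, then
\begin{equation}\label{dev1}
\P(Z_{\tau-\tau'}\geq L)\leq\exp\bigg(-\frac1{p\beta}\Big(\frac{\tau'}{pL}\Big)^{1-2/p}(L-Z_0)\bigg).
\end{equation}
If $p<2$ and $k>0$, then, with $C=C(p,\beta)$,
\begin{equation}\label{dev2}
\E\,e^{kg(X_\tau)}\leq\exp\big(kZ_0+C\tau k^{2/(2-p)}\big).
\end{equation}
\end{lemma}

\begin{proof}
The drift of $e^{kZ}$ is $ke^{kZ}\big(\beta k|Y|^2-\frac1p|Y|^q\big)$.

Let $p\geq2$, so that $q\leq2$. Stop at time $\tau-\tau'$ or when $Z$ reaches $L$, whichever comes first. Until then \eqref{mink} gives $|Y|^{2-q}\leq(pL/\tau')^{1-2/p}$. The drift is therefore nonpositive for $k=\frac1{p\beta}(\tau'/(pL))^{1-2/p}$, and Markov's inequality for the stopped process gives \eqref{dev1}.

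Let $p<2$, so that $q>2$. Then $\beta k|Y|^2-\frac1p|Y|^q\leq Ck^{q/(q-2)}=Ck^{p/(2-p)}$. Thus $\exp(kZ_s-Ck^{2/(2-p)}s)$ is a supermartingale. Since $\liminf_{s\uparrow\tau}Z_s\geq g(X_\tau)$, Fatou's lemma gives \eqref{dev2}.
\end{proof}

\section{Asymptotics and global selection}\label{sec:asymp}

Assumption \ref{ass} is in force throughout this section. Except in the statements of the theorems, we normalize $f_*=0$. With
$$
\eps=\lambda/T,\qquad W^\eps=W_{f/\eps},
$$
we have
\begin{equation}\label{dictionary}
V_\lambda(t,x)=\eps W^\eps(T-t,x),\qquad \mathbf u_\lambda^*(t,x)=-\big(|\nabla W^\eps|^{q-2}\nabla W^\eps\big)(T-t,x).
\end{equation}
Estimates are meant for small $\eps$, and $c,C>0$ denote constants independent of $\eps$. Applying \eqref{barrier} at a point of $S$ with $r$ arbitrarily small, and then \eqref{mink}, we find
\begin{equation}\label{valueconv}
\eps W^\eps\to0\qquad\text{locally uniformly on }\D .
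\end{equation}
We first show that only the values of $f$ near $S$ matter. We then identify the limiting drift for a unique minimizer, and finally compare several nondegenerate minimizers.

\subsection{Concentration and localization}

The bound \eqref{dev1} degenerates as $\tau'\to0$ when $p>2$, so a short final interval has to be treated separately. Its length is
$$
\tau_\eps=\theta\,\eps^{1/(p-1)},
$$
with $\theta$ a small constant.

\begin{lemma}[Terminal layer]\label{layer}
Let $r>0$. For every sufficiently small $\theta>0$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $W^\eps(\tau_\eps,x)\geq c/\eps$ for all $x\notin S^r$.
\item If $X$ is optimal for $f/\eps$ from any $(\tau,x)$ with $\tau\geq\tau_\eps$, then
$$
\P\Big(X_{\tau-\tau_\eps}\in S^r,\ \sup_{\tau-\tau_\eps\leq s\leq\tau}|X_s-X_{\tau-\tau_\eps}|\geq r\Big)\leq Ce^{-c/\tau_\eps}.
$$
\end{enumerate}
\end{lemma}

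\begin{proof}
(i) Take any control from $x\notin S^r$. The event $\{\sigma|B_{\tau_\eps}|\leq r/3\}$ has probability at least $1/2$. On this event, either $X_{\tau_\eps}\notin S^{r/3}$ and the terminal cost is at least $c/\eps$, or $\int|u|\dd s\geq r/3$. In the second case $\int|u|^p\dd s\geq(r/3)^p\tau_\eps^{1-p}=(r/3)^p\theta^{1-p}/\eps$.

(ii) By \eqref{barrier}, $pW^\eps\leq C_1/\eps$ on $(0,1]\times S^{2r}$, with $C_1$ independent of $\theta$. By \eqref{mink}, as long as $X$ stays in $S^{2r}$ during the final interval, the drift displaces it by at most
$$
\int_0^{\tau_\eps}\Big(\frac{C_1}{\eps s}\Big)^{1/p}\dd s=qC_1^{1/p}\theta^{1/q}.
$$
This is at most $r/2$ for small $\theta$. The event in (ii) then forces $\sigma B$ to move by $r/2$ within time $\tau_\eps$, and the Gaussian tail bound concludes.
\end{proof}

For an open set $O$, let $\Gamma(O)$ be the event that $X_s\notin O$ for some $s\in[\tau-\tau_\eps,\tau]$.

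\begin{proposition}[Concentration]\label{concentration}
Let $\gamma=\min\{2/p,\,1/(p-1)\}$ and $r>0$, and let $X$ be optimal for $f/\eps$ from $(\tau,x)$. Uniformly for $(\tau,x)$ in a compact subset of $\D$,
$$
\P(X_\tau\notin S^{2r})\leq C\exp(-c\,\eps^{-\gamma}).
$$
If $p\geq2$ and $\theta$ is as in Lemma \ref{layer}, the same bound holds for $\P(\Gamma(S^{2r}))$.
\end{proposition}

\begin{proof}
Let $p\geq2$, so that $\gamma=1/(p-1)$. By Lemma \ref{layer}(i), $X_{\tau-\tau_\eps}\notin S^r$ implies $Z_{\tau-\tau_\eps}\geq L:=c/\eps$. By \eqref{valueconv}, $Z_0\leq L/2$. The exponent in \eqref{dev1} with $\tau'=\tau_\eps$ is then of order $\eps^{q(1-2/p)-1}=\eps^{-\gamma}$. Adding the probability in Lemma \ref{layer}(ii) bounds $\P(\Gamma(S^{2r}))$.

Let $p<2$, so that $\gamma=2/p$, and let $m>0$ be the infimum of $f$ outside $S^{2r}$. Use \eqref{dev2} with $k=a\eps^{1-2/p}$, together with $Z_0\leq m/(2\eps)$:
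$$
\P(X_\tau\notin S^{2r})\leq\exp\Big(-\big(\tfrac12am-C\tau a^{2/(2-p)}\big)\eps^{-2/p}\Big).
$$
Since $2/(2-p)>1$, a small $a>0$ gives the claim.
\end{proof}

For continuous $f,h\geq0$ we write $f\simeq h$ if $W_{f/\eps}-W_{h/\eps}$ and its spatial gradient tend to $0$ locally uniformly on $\D$. The two terms may diverge separately.

\begin{lemma}[Changing the objective]\label{change}
Suppose that $f$ is bounded. Let $O$ be a bounded open set, and let $h\geq0$ be continuous with $h\leq f$ on $O$. Fix $\theta,R>0$. If $X$ is optimal for $f/\eps$ from $(\tau,x)$, where $\tau_\eps\leq\tau\leq R$ and $|x|\leq R$, then
\begin{equation}\label{changeeq}
W_{h/\eps}(\tau,x)-W_{f/\eps}(\tau,x)\leq C\eps^{-2}\,\P(\Gamma(O))^{1/2}.
\end{equation}
If in addition $h\geq f$ everywhere, and $\P(\Gamma(O))$ decays faster than every power of $\eps$ locally uniformly on $\D$, then $f\simeq h$.
\end{lemma}

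\begin{proof}
Apply Lemma \ref{comparison} with $\rho=\tau\wedge\inf\{s\geq\tau-\tau_\eps:X_s\notin O\}$. Outside $\Gamma(O)$ we have $\rho=\tau$ and $X_\tau\in O$, so the integrand is nonpositive. On $\Gamma(O)$, either $X_\rho\in\partial O$ or $\tau-\rho=\tau_\eps$. In both cases
$$
W_{h/\eps}(\tau-\rho,X_\rho)\leq C\eps^{-1}(1+|X_\rho|^p).
$$
In the first case this follows from \eqref{barrier}. In the second it follows from \eqref{barrier} at the origin, \eqref{mink}, and $\tau_\eps^{1-p}=C/\eps$. Since $W_{f/\eps}\leq\eps^{-1}\sup f$, estimate \eqref{mink} also gives $\int_0^\tau|u_s|\dd s\leq C\eps^{-1/p}$. Hence $\E\sup_s|X_s|^{2p}\leq C\eps^{-2}$, and the Cauchy--Schwarz inequality yields \eqref{changeeq}.

Under the additional hypotheses, $w=W_{h/\eps}-W_{f/\eps}$ is nonnegative and locally $O(\eps^N)$ for every $N$. By \eqref{mink} and \eqref{barrier}, $(\partial_\tau-\beta\Delta)w$ is locally $O(1/\eps)$. By (F3), so is the spatial $C^{1,1/2}$ norm of $w$. The interpolation inequality $\|\nabla w\|_\infty\leq C\|w\|_\infty^{1/3}\|w\|_{C^{1,1/2}}^{2/3}$ on balls shows that $\nabla w\to0$.
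\end{proof}

Below the quadratic exponent, even the values of $f$ near $S$ are forgotten.

\begin{theorem}[Subquadratic costs]\label{subquadratic}
Let $1<p<2$ and let Assumption \ref{ass} hold. As $\lambda\downarrow0$, both $(V_\lambda-f_*)/\lambda$ and $\mathbf u_\lambda^*$ converge locally uniformly on $[0,T)\times\R^d$. The limits depend on $f$ only through the set $S$.
\end{theorem}

\begin{proof}
Take $x^*\in S$. The Brownian bridge control $u_s=(x^*-X_s)/(\tau-s)$ ends at $x^*$ and satisfies $\E|u_s|^p\leq C|x-x^*|^p\tau^{-p}+C(\tau-s)^{-p/2}$. This is integrable because $p<2$, so $W^\eps$ is locally bounded on $\D$ uniformly in $\eps$. It also increases as $\eps\downarrow0$. By \eqref{mink} and Remark \ref{compact}, it converges in $C^{1,2}_{\rm loc}(\D)$ to a limit $\overline W_f$.

Let $h$ satisfy Assumption \ref{ass}, with minimum $0$ and the same set of minimizers. Given $\eps,n,a>0$, we have $(f/\eps)\wedge n\leq a+h/\eps'$ for small $\eps'$. Indeed, $f/\eps\leq a$ near $S$, and $h$ has a positive lower bound elsewhere. Hence $W_{(f/\eps)\wedge n}\leq a+\overline W_h$. Letting $a\to0$, $n\to\infty$ and $\eps\to0$ gives $\overline W_f\leq\overline W_h$, and equality follows by symmetry. We conclude by \eqref{dictionary}.
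\end{proof}

\begin{corollary}[Truncation]\label{truncation}
For every $p\in(1,\infty)$ and $m>0$, we have $f\simeq f\wedge m$.
\end{corollary}

\begin{proof}
The function $f\wedge m$ satisfies Assumption \ref{ass} with the same set $S$. For $p<2$, use the preceding proof. For $p\geq2$, choose $r$ such that $f<m$ on $O=S^{2r}$. Apply Proposition \ref{concentration} and Lemma \ref{change} to the bounded objective $f\wedge m$, with $h=f$.
\end{proof}

\subsection{Unique minimizer and self-similar drift}

Truncation removes all the structure of $f$ outside a small ball around a unique minimizer. We say that a continuous function $g$ is a \emph{well of radius $\delta>0$ and height $M>0$} if $0\leq g\leq M$ and $g(y)=M$ for $|y|\geq\delta$. The next estimates are uniform in the height and in the shape of the well. The first one is Aleksandrov's reflection argument, a standard route to asymptotic symmetry (see \cite{Vazquez}). The second rests on an inequality of Caccioppoli type for the optimal control.

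\begin{lemma}\label{well}
There is $C_0=C_0(p,d,\beta)$ such that, for every well $g$ of radius $\delta$ and height $M$, the function $W=W_g$ has the following properties on $\D$.
\begin{enumerate}[label=(\roman*)]
\item Let $|e|=1$, $a\geq\delta$, and let $R$ be the reflection across $\{e\cdot y=a\}$. Then $W(\tau,Rx)\leq W(\tau,x)$ if $e\cdot x\geq a$. Consequently $e\cdot\nabla W(\tau,x)\geq0$ whenever $e\cdot x\geq\delta$.
\item $|\nabla W(\tau,x)|\leq C_0\big((|x|+\delta+\sqrt\tau)/\tau\big)^{p-1}$.
\item If $|x|\geq C_0(\delta+\sqrt\tau)$ and $W(\tau,x)\leq M/4$, then $|\nabla W(\tau,x)|\geq C_0^{-1}(|x|/\tau)^{p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be optimal for $g$ from $(\tau,x)$, with control $u$.

(i) By \eqref{sym}, $W_{g\circ R}-W_g$ vanishes on the hyperplane. On $\{e\cdot y\geq a\}$ we have $g\circ R\leq M=g$. Apply Lemma \ref{comparison}, stopping at the hyperplane or at time $\tau$. Differentiating across the hyperplane gives the second assertion.

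(ii) Put $\ell=|x|+\delta+\sqrt\tau$ and $\phi(y)=\ell^{2k}+(|y|^2-\delta^2)_+^k$, where $k=\max\{3,p\}$. By (i), $X_s\cdot u_s\leq0$ when $|X_s|\geq\delta$, so $u_s\cdot\nabla\phi(X_s)\leq0$. Also $\beta\Delta\phi\leq C\phi/\ell^2\leq C\phi/\tau$. Thus $e^{-Cs/\tau}\phi(X_s)$ is a supermartingale, and $\E|X_s|^p\leq C\ell^p$. It follows that
\begin{equation}\label{moment}
\E|A_s|^p\leq C\ell^p,\qquad\text{where } A_s=\int_0^su_r\dd r=X_s-x-\sigma B_s .
\end{equation}

Let $\Xi$ be an adapted absolutely continuous process with $\Xi_0$ deterministic, $\Xi_\tau=0$ and $\E\int_0^\tau|\dot\Xi|^p\dd s<\infty$. For $a\in\R$, the control $u+a\dot\Xi$ from $x+a\Xi_0$ has the same endpoint as $X$. Hence
$$
W(\tau,x+a\Xi_0)-W(\tau,x)\leq\frac1p\E\int_0^\tau\big(|u+a\dot\Xi|^p-|u|^p\big)\dd s .
$$
Both sides are differentiable in $a$ and vanish at $a=0$, so
\begin{equation}\label{EL}
\Xi_0\cdot\nabla W(\tau,x)=\E\int_0^\tau|u|^{p-2}u\cdot\dot\Xi\dd s .
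\end{equation}
Let $\zeta_s=1-s/\tau$ and $I=\E\int_0^\tau\zeta^p|u|^p\dd s<\infty$. The choice $\Xi=\zeta^pA$ in \eqref{EL} gives
$$
I\leq\frac p\tau\E\int_0^\tau(\zeta|u|)^{p-1}|A|\dd s\leq\frac p\tau I^{1/q}\Big(\E\int_0^\tau|A|^p\dd s\Big)^{1/p}.
$$
By \eqref{moment}, $I/\tau\leq C(\ell/\tau)^p$. The choice $\Xi=\zeta^pe$, with $e$ an arbitrary unit vector, now gives
$$
|\nabla W(\tau,x)|\leq\frac p\tau\E\int_0^\tau(\zeta|u|)^{p-1}\dd s\leq p\,(I/\tau)^{1/q}\leq C(\ell/\tau)^{p-1}.
$$

(iii) We may take $C_0\geq3$. Let $e=x/|x|$ and $O=\B(x,|x|/4)$. For $y\in O$ and $|z|\leq1/4$,
$$
(e+z)\cdot y\geq\tfrac7{16}|x|\geq\delta\,|e+z| .
$$
By (i), $(e+z)\cdot\nabla W\geq0$ on $(0,\infty)\times O$ for all such $z$. That is, $|\nabla W|\leq4\,e\cdot\nabla W$ there. Let $\rho$ be the exit time of $X$ from $O$. Each of the events
$$
\Big\{\sup_{s<\rho\wedge\tau}e\cdot Y_s\leq4|Y_0|\Big\},\qquad\{|X_\tau|<\delta\},\qquad\Big\{\sigma\sup_{s\leq\tau}|B_s|\leq|x|/8\Big\}
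$$
has probability at least $3/4$. For the first, use the maximal inequality for the nonnegative local martingale $e\cdot Y_{s\wedge\rho}$. For the second, use $M\,\P(|X_\tau|\geq\delta)\leq W(\tau,x)\leq M/4$. For the third, take $C_0$ large. The three events therefore occur together with positive probability. When they do, $\rho<\tau$ and $|Y_s|\leq16|Y_0|$ before $\rho$, so
$$
\frac{|x|}8\leq\int_0^\rho|u_s|\dd s\leq\tau\,(16|Y_0|)^{1/(p-1)} .
$$
Since $Y_0=\nabla W(\tau,x)$ is deterministic, this proves (iii).
\end{proof}

Letting $\delta\to0$ leads to the following class. Let $\mathcal C$ be the set of classical solutions $U$ of \eqref{hj} on $\D$ that are functions of $\tau$ and $r=|x|$ and satisfy, for some $C$,
\begin{equation}\label{class}
0\leq\partial_rU\leq C\Big(\frac{r+\sqrt\tau}\tau\Big)^{p-1},\qquad\quad
\partial_rU\geq\frac1C\Big(\frac r\tau\Big)^{p-1}\quad\text{for }r\geq C\sqrt\tau .
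\end{equation}
Elements of $\mathcal C$ need not be bounded below near $(0,0)$. We therefore compare their increments rather than their values, by Kruzhkov's doubling of the space variable (see, e.g., \cite{AC}).

\begin{lemma}[Liouville property]\label{liouville}
Any two elements of $\mathcal C$ have the same spatial gradient.
\end{lemma}

\begin{proof}
Let $U_1,U_2$ satisfy \eqref{class} with the same $C$. Fix $a>0$ and put $w(\tau,x)=U_1(\tau+a,x)-U_2(\tau,x)$. For $\tau_1\leq1$ we have $\partial_rU_1(\tau_1+a,r)\leq C_a(1+r)^{p-1}$. If $\tau_1$ is small, the lower bound for $U_2$ gives $\partial_rw(\tau_1,r)\leq0$ for all $r\geq C\sqrt{\tau_1}$. For smaller $r$ we use $\partial_rU_2\geq0$. Integrating in $r$, we obtain
\begin{equation}\label{increment}
w(\tau_1,x)-w(\tau_1,y)\leq C_a'\sqrt{\tau_1}\qquad\text{whenever }|x|\geq|y| .
\end{equation}

The function $w$ solves $\partial_\tau w=\beta\Delta w+b\cdot\nabla w$, where
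$$
b=-\int_0^1|P_\alpha|^{q-2}P_\alpha\dd\alpha,\qquad P_\alpha=\alpha\nabla U_1(\tau+a,x)+(1-\alpha)\nabla U_2(\tau,x).
$$
By \eqref{class}, $b(\tau,x)\cdot x\leq0$. For $\tau_2>\tau_1$ and $\omega>0$, consider on $[\tau_1,\tau_2]\times\{|x|\geq|y|\}$ the function
$$
\Theta(\tau,x,y)=w(\tau,x)-w(\tau,y)-\omega e^{N\tau}(1+|x|^2+|y|^2)^p .
$$
For $N=N(p,d,\beta)$ large, the sign of $b$ gives
$$
\partial_\tau\Theta<\beta(\Delta_x+\Delta_y)\Theta+b(\tau,x)\cdot\nabla_x\Theta+b(\tau,y)\cdot\nabla_y\Theta .
$$
Since $w=O(1+|x|^p)$ on $[\tau_1,\tau_2]\times\R^d$, the function $\Theta$ attains its maximum. By the strict inequality, it does so where $\tau=\tau_1$ or $|x|=|y|$. On the latter set $\Theta<0$, because $w$ is radial. Hence $\Theta\leq C_a'\sqrt{\tau_1}$ by \eqref{increment}.

Letting $\omega\to0$ and then $\tau_1\to0$ shows that $\partial_rw\leq0$ on $\D$. Letting $a\to0$ gives $\partial_rU_1\leq\partial_rU_2$, and the roles of $U_1$ and $U_2$ can be exchanged.
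\end{proof}

\begin{proposition}\label{convergence}
Suppose that $S=\{0\}$. Then there is $U\in\mathcal C$ such that $\nabla W^\eps\to\nabla U$ locally uniformly on $\D$. In particular, $\mathcal C$ is nonempty.
\end{proposition}

\begin{proof}
For $\delta>0$ let $m_\delta=\inf_{|y|\geq\delta}f>0$. Then $(f\wedge m_\delta)/\eps$ is a well of radius $\delta$ and height $M=m_\delta/\eps$. By Corollary \ref{truncation}, its value function and $W^\eps$ differ by $o(1)$ locally uniformly, and so do their gradients. By \eqref{valueconv}, the condition $W\leq M/4$ of Lemma \ref{well}(iii) holds at any given point for small $\eps$.

By Lemma \ref{well}(ii) with $\delta=1$ and Remark \ref{compact}, every sequence $\eps\to0$ has a subsequence along which $W^\eps-W^\eps(1,0)$ converges in $C^{1,2}_{\rm loc}(\D)$ to a solution $U$. This limit does not involve $\delta$, so it satisfies the conclusions of Lemma \ref{well} for every $\delta>0$.

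Let $a=\delta\to0$ in (i), for both $e$ and $-e$. We find that $U$ is invariant under all reflections that fix the origin, hence radial, and that $\partial_rU\geq0$. Letting $\delta\to0$ in (ii) and (iii) gives \eqref{class}. Thus $U\in\mathcal C$. By Lemma \ref{liouville}, $\nabla U$ does not depend on the subsequence.
\end{proof}

\begin{proposition}[The profile]\label{profile}
There is exactly one nonnegative $v\in C^2([0,\infty))$ that solves
\begin{equation}\label{ode}
\beta\Big(v''+\frac{d-1}\xi v'-\frac{d-1}{\xi^2}v\Big)+\Big(\frac\xi2-v^{1/(p-1)}\Big)v'+\frac{p-1}2\,v=0\qquad(\xi>0)
\end{equation}
with $v(0)=0$ and $v(\xi)/\xi^{p-1}\to1$ as $\xi\to\infty$. Every $U\in\mathcal C$ satisfies
\begin{equation}\label{selfsimilar}
\partial_rU(\tau,r)=\tau^{(1-p)/2}\,v(r/\sqrt\tau).
\end{equation}
Moreover $v'(0)>0$, and the function $\psi_p=v^{1/(p-1)}$ satisfies, for all $\xi>0$,
$$
0<\psi_p(\xi)<\xi\ \text{ if }p<2,\qquad\psi_2(\xi)=\xi,\qquad\psi_p(\xi)>\xi\ \text{ if }p>2 .
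$$
\end{proposition}

\begin{proof}
\emph{Existence.} Take $U\in\mathcal C$ and set $v=\partial_rU(1,\cdot)$. The function $k^{p-2}U(k^2\tau,kx)$ also belongs to $\mathcal C$, so Lemma \ref{liouville} gives \eqref{selfsimilar}. By Remark \ref{compact}, $v\in C^2([0,\infty))$, and $v(0)=0$ by symmetry. Differentiating the radial form of \eqref{hj} in $r$ gives \eqref{ode}.

The function $\partial_{x_1}U$ solves \eqref{linearized}, is nonnegative on $\{x_1>0\}$, and vanishes on $\{x_1=0\}$. By \eqref{class} it is not identically zero at any time. The strong maximum principle and Hopf's lemma give $v>0$ on $(0,\infty)$ and $v'(0)>0$.

Write $v(\xi)=\xi^{p-1}y(s)$ with $s=\log\xi$. Then \eqref{ode} becomes
\begin{multline}\label{yeq}
\beta e^{-2s}\big(\ddot y+(2p+d-4)\dot y+(p-2)(p+d-2)y\big)\\
+\big(\tfrac12-y^{q-1}\big)\dot y+(p-1)\,y\,(1-y^{q-1})=0 .
\end{multline}
By \eqref{class}, $y$ lies between two positive constants on $[0,\infty)$. Let $\bar y=\limsup_{s\to\infty}y$. Choose $t_n\geq n$ with $y(t_n)\to\bar y$, and let $s_n$ maximize $y(s)-(s-t_n)^2/n$ over $s\geq0$. Then $|s_n-t_n|\leq C\sqrt n$, so that $s_n\to\infty$, $y(s_n)\to\bar y$, $\dot y(s_n)\to0$ and $\ddot y(s_n)\leq2/n$ for large $n$. Evaluating \eqref{yeq} at $s_n$ gives $\bar y(1-\bar y^{q-1})\geq0$, that is, $\bar y\leq1$. The same argument with minima gives $\liminf_{s\to\infty}y\geq1$. Hence $v(\xi)/\xi^{p-1}\to1$.

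\emph{Uniqueness.} Let $v$ be any solution as in the statement and put $w(\xi)=\int_0^\xi v$. Equation \eqref{ode} says that
$$
\beta\Big(v'+\frac{d-1}\xi v\Big)-\frac1qv^q+\frac\xi2v+\frac{p-2}2w
$$
is a constant $\Lambda$. It follows that $\tau^{1-p/2}w(|x|/\sqrt\tau)+\Lambda\int_1^\tau s^{-p/2}\dd s$ solves \eqref{hj}. This function is $C^2$ at $x=0$ because $v(0)=0$, and it satisfies \eqref{class}. So Lemma \ref{liouville} determines $v$.

\emph{Comparison with $\xi$.} For $p=2$, $v(\xi)=\xi$ is a solution. In general $y(s)\sim v'(0)e^{(2-p)s}$ as $s\to-\infty$, and $y\to1$ as $s\to+\infty$. If $p>2$ and $y\leq1$ somewhere, then $y$ has a global minimum with value in $(0,1]$. At that point the left side of \eqref{yeq} is positive, a contradiction. If $p<2$ and $y\geq1$ somewhere, then $y$ has a global maximum with value at least $1$. At that point the left side of \eqref{yeq} is negative, again a contradiction. Since $\psi_p(\xi)=\xi y^{q-1}$, the proof is complete.
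\end{proof}

We can now state the main result. Define
$$
\mathbf b_p(\tau,z)=-\frac1{\sqrt\tau}\,\psi_p\Big(\frac{|z|}{\sqrt\tau}\Big)\frac z{|z|},\qquad\mathbf b_p(\tau,0)=0 .
$$
This field depends only on $p$, $d$ and $\beta$.

\begin{theorem}[Global selection for every power cost]\label{main}
Let $1<p<\infty$, and let $f$ satisfy Assumption \ref{ass} and have a unique global minimizer $x^*$. Let $K\subset[0,T)\times\R^d$ be compact. Then, as $\lambda\downarrow0$ and uniformly on $K$,
$$
V_\lambda(t,x)\to f_*,\qquad a_\lambda(t,x)\to x^*,\qquad\mathbf u_\lambda^*(t,x)\to\mathbf b_p(T-t,x-x^*).
$$
The limiting drift is affine in $x$ if and only if $p=2$. Moreover, for every $r>0$ there are $c,C>0$ such that, for small $\lambda$,
$$
\sup_{(t,x)\in K}\eta_{\lambda,t,x}\big(|y-x^*|\geq r\big)\leq C\exp(-c\lambda^{-\gamma}),\qquad\gamma=\min\Big\{\frac2p,\frac1{p-1}\Big\}.
$$
\end{theorem}

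\begin{proof}
Translate $x^*$ to $0$. By \eqref{dictionary}, the limit of $V_\lambda$ is \eqref{valueconv}, and the limit of $\mathbf u_\lambda^*$ follows from Propositions \ref{convergence} and \ref{profile}. Since $\psi_p(\xi)/\xi\to1$ at infinity, the limit is affine exactly when $\psi_p(\xi)\equiv\xi$, that is, when $p=2$. The tail bound is Proposition \ref{concentration}. Finally, $\E\int|u|^p\dd s\leq pW^\eps\leq C/\lambda$, so $\E|X_T|^p\leq C/\lambda$. By H\"older's inequality,
$$
|a_\lambda(t,x)|\leq r+C\lambda^{-1/p}\,\eta_{\lambda,t,x}(|y|\geq r)^{1/q}=r+o(1)
$$
uniformly on $K$, for every $r>0$.
\end{proof}

For $p=2$ we have $\gamma=1$, and the theorem contains Proposition 3.7 and Theorems 3.8 and 3.9 of \cite{LLTT}. For other exponents the affine field of Proposition \ref{warmup} describes the limit only at distances $|x-x^*|\gg\sqrt{T-t}$. Close to the minimizer, the strength of the attraction is instead proportional to $|x-x^*|^{1/(p-1)}$. No trace of anisotropy, degeneracy or local minima of $f$ remains in the limit.

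\subsection{Nondegenerate minimizers and superquadratic selection}

Let now $p>2$, and write $\nu=1-2/p$. For a symmetric matrix $H\geq0$, $H\neq0$, put
$$
Q_H(z)=\tfrac12z^\top Hz,\qquad\mu_H(\tau)=W_{Q_H}(\tau,0),\qquad\kappa_p(H)=\lim_{\tau\to\infty}\mu_H(\tau).
$$
Thus $\kappa_p(H)$ is the cost of landing in a quadratic well when unlimited time is available. It plays the role that the Gaussian integral has in Laplace's method.

\begin{lemma}\label{kappa}
The limit $\kappa_p(H)$ exists in $(0,\infty)$, and
\begin{equation}\label{quadscale}
\min_xW_{Q_H/\eps}(\tau,x)=W_{Q_H/\eps}(\tau,0)=\eps^{-\nu}\mu_H(\eps^{-2/p}\tau)\qquad\text{for all }\eps,\tau>0.
\end{equation}
Moreover $\kappa_p(aH)=a^\nu\kappa_p(H)$ for $a>0$, and $c\|H\|^\nu\leq\kappa_p(H)\leq C\|H\|^\nu$, where $\|H\|$ is the largest eigenvalue and $c,C$ depend only on $p,d,\beta$.
\end{lemma}

\begin{proof}
The cost is jointly convex in $(x,u)$, so $W_{Q_H}(\tau,\cdot)$ is convex. It is even by \eqref{sym}, hence minimal at $0$. Then \eqref{sym} with $k=\eps^{-1/p}$ gives \eqref{quadscale}, and $\mu_H$ is nondecreasing by \eqref{infmono}. It is positive, since an optimal control of zero cost would have $u=0$ and $Q_H(\sigma B_\tau)=0$ almost surely.

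For $\tau>1$, start from $0$, use the control $-X_s/(\tau-s)$ until time $\tau-1$, and use no control afterwards. For $s\leq\tau-1$, $X_s$ is a centered Gaussian vector with covariance at most $2\beta(\tau-s)I_d$. Hence $\mu_H(\tau)\leq C\int_1^\infty s^{-p/2}\dd s+C\|H\|$, which is finite because $p>2$.

Homogeneity follows from \eqref{quadscale}. The two-sided bound follows from homogeneity, monotonicity and rotation invariance, since $\|H\|ee^\top\leq H\leq\|H\|I_d$ for a unit top eigenvector $e$.
\end{proof}

\begin{assumption}\label{nondeg}
In addition to Assumption \ref{ass}, $S=\{x_1,\dots,x_n\}$ and $f(x_i+z)=f_*+Q_{H_i}(z)+o(|z|^2)$ as $z\to0$, with each $H_i$ positive definite.
\end{assumption}

\begin{theorem}[Superquadratic costs]\label{selection}
Let $p>2$ and let Assumption \ref{nondeg} hold. Put $\kappa_*=\min_i\kappa_p(H_i)$ and $S_*=\{x_i:\kappa_p(H_i)=\kappa_*\}$. The following hold as $\lambda\downarrow0$, uniformly on compact subsets of $[0,T)\times\R^d$.
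\begin{enumerate}[label=(\roman*)]
\item $V_\lambda(t,x)=f_*+(\kappa_*+o(1))\,(\lambda/T)^{2/p}$.
\item For every $r>0$,
$$
\eta_{\lambda,t,x}\big(\operatorname{dist}(y,S_*)\geq r\big)\leq C\exp(-c\lambda^{-\gamma'}),\qquad\gamma'=\frac{(p-2)^2}{p^2(p-1)} .
$$
\item If $S_*$ is a single point $x_j$, then $\mathbf u_\lambda^*(t,x)\to\mathbf b_p(T-t,x-x_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Q_i=Q_{H_i}(\cdot-x_i)$ and $\kappa_i=\kappa_p(H_i)$. Given $a\in(0,1)$, let $r>0$ be any number so small that the balls $\B(x_i,2r)$ are disjoint and
$$
(1-a)Q_i\leq f\leq(1+a)Q_i\leq1\qquad\text{on }\B(x_i,2r).
$$
Choose $\theta$ so that Lemma \ref{layer} applies to both $f$ and $f\wedge1$.

(i) For small $m>0$ we have $f\wedge m\leq(1+a)Q_i$ on all of $\R^d$. Corollary \ref{truncation}, Lemma \ref{kappa} and \eqref{mink} then give $\eps^\nu W^\eps\leq(1+a)^\nu\kappa_i+o(1)$. Since $i$ and $a$ are arbitrary,
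\begin{equation}\label{upper}
\eps^\nu W^\eps\leq\kappa_*+o(1)\qquad\text{locally uniformly on }\D .
\end{equation}

For the lower bound, apply \eqref{changeeq} to the objective $f\wedge1$ with $h=(1-a)Q_i$, $O=\B(x_i,2r)$, $\tau=\tau_\eps$ and $x\in\B(x_i,r)$. Its right side tends to $0$ by Lemma \ref{layer}(ii). Since $p>2$, we have $1/(p-1)<2/p$, and so $\eps^{-2/p}\tau_\eps\to\infty$. Using $W^\eps\geq W_{(f\wedge1)/\eps}$ and Lemma \ref{kappa}, we obtain
\begin{equation}\label{lower}
\inf_{x\in\B(x_i,r)}\eps^\nu W^\eps(\tau_\eps,x)\geq(1-a)^\nu\kappa_i-o(1),\qquad
\inf_{x\notin S^r}\eps^\nu W^\eps(\tau_\eps,x)\to\infty ,
\end{equation}
where the second statement is Lemma \ref{layer}(i). By \eqref{infmono}, $\eps^\nu W^\eps\geq(1-a)^\nu\kappa_*-o(1)$ on $[\tau_\eps,\infty)\times\R^d$. Letting $a\to0$ and using \eqref{upper} and \eqref{dictionary} proves (i).

(ii) Fix $a$ and $\bar\kappa>\kappa_*$ such that $\bar\kappa<(1-a)^\nu\kappa_i$ whenever $x_i\notin S_*$. Put $L=\bar\kappa\eps^{-\nu}$. By \eqref{lower}, $X_{\tau-\tau_\eps}\notin S_*^r$ implies $Z_{\tau-\tau_\eps}\geq L$. By \eqref{upper}, $L-Z_0\geq cL$. The exponent in \eqref{dev1} is therefore of order
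$$
(\tau_\eps/L)^\nu L=c\,\eps^{-\nu(2/p-1/(p-1))}=c\,\eps^{-\gamma'} .
$$
Adding the probability in Lemma \ref{layer}(ii), and noting that $\gamma'<1/(p-1)$, we get
\begin{equation}\label{stay}
\P\big(\Gamma(S_*^{2r})\big)\leq C\exp(-c\,\eps^{-\gamma'})
\end{equation}
locally uniformly on $\D$. Since $r$ can be taken arbitrarily small, (ii) follows.

(iii) Estimate \eqref{stay} also holds for the objective $f\wedge1$, which has the same minimizers and Hessians. Let $O=\B(x_j,2r)$ and $h=(f\wedge1)+\operatorname{dist}(\cdot,O)$. Lemma \ref{change} and Corollary \ref{truncation} give $h\simeq f\wedge1\simeq f$. The function $h$ satisfies Assumption \ref{ass} and has the unique minimizer $x_j$. Propositions \ref{convergence} and \ref{profile}, applied to $h$, finish the proof.
\end{proof}

\begin{remark}[Three selection rules]
Under Assumption \ref{nondeg} and for $p=2$, Laplace's method \cite{Hwang} gives each $x_i$ a positive limiting mass, proportional to
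$$
(\det H_i)^{-1/2}\exp\Big(-\frac{|x-x_i|^2}{4\beta(T-t)}\Big).
$$
Curvature and distance both enter. For $p<2$ the curvature disappears from the limiting drift, by Theorem \ref{subquadratic}. For $p>2$ it overrides the distance, by Theorem \ref{selection}.

The ranking of the wells changes as well. Take $d=2$, $H_1=I_2$ and $H_2=\operatorname{diag}(N,N^{-3})$. For $p=2$ the determinant favors $x_2$ by a factor $N$. For fixed $p>2$ and large $N$, Lemma \ref{kappa} gives $\kappa_p(H_1)<\kappa_p(H_2)$, so $x_1$ is selected from every starting point.
\end{remark}

\section{Conclusion and open questions}\label{sec:end}

Global selection by the optimal drift does not depend on the Hopf--Cole formula. It holds for every power cost, and for a unique minimizer the limit is the universal field $\mathbf b_p$. Two features are special to $p=2$: the limit is affine, and the Gibbs weights balance curvature against distance. Several questions are not settled here.

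\medskip
\paragraph{\bf Rates.}
The drift converges by compactness and a Liouville property, so we obtain no rate for it. For $p=2$ and a smooth nondegenerate minimizer the error is $O(\lambda)$ \cite{LLTT}. We also do not claim that the exponents $\gamma$ and $\gamma'$ are optimal.

\medskip
\paragraph{\bf Ties.}
If $p>2$ and $S_*$ has several points, Theorem \ref{selection} does not say how the mass is shared among them. One expects higher-order terms of $f$ to decide.

\medskip
\paragraph{\bf Endpoint costs.}
The $L^1$ cost and the hard bound on the control mentioned in \cite[Section 5]{LLTT} correspond formally to $p=1$ and $p=\infty$. Our results cover all exponents strictly between them, but not the endpoints.

\medskip
\paragraph{\bf Computation.}
All statements concern the exact feedback. For $p\neq2$ we have no barycentric formula for it, and we make no claim about the cost of approximating it.

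\end{document}
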